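# A DIRECT PROOF OF THE UNCONSTRAINED FORMULATION OF A UNILATERAL OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Addou, Mermri and Zahi showed that the obstacle problem with obstacle $\psi$ and second member $f$ is equivalent to an unconstrained variational inequality when $f-\Delta\psi\in L^2(\Omega)$. We obtain both implications of their theorem, under the same hypotheses, from a single one-line inequality. The proof uses no existence theorem, no uniqueness theorem and no minimization problem. Their error estimates for the three regularizations of this inequality are then derived, in sharper form, without duality.

**Mathematics Subject Classification.** 35J86, 49J40, 65N15.

**Keywords and phrases.** Obstacle problem, exact penalty, regularization.

## 1. Introduction

The data of this article are a smooth bounded domain $\Omega\subset\mathbb R^n$, a second member $f\in H^{-1}(\Omega)$, a boundary value $g\in H^{1/2}(\partial\Omega)$, and an obstacle $\psi\in H^1(\Omega)$ with $\psi\le g$ on $\partial\Omega$. The unilateral obstacle problem $(P_\psi)$ asks for

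$$u\in K_\psi=\{v\in H^1(\Omega):\ v=g\text{ on }\partial\Omega,\ v\ge\psi\text{ a.e. in }\Omega\}\tag{1}$$

satisfying

$$\int_\Omega\nabla u\cdot\nabla(v-u)\,dx+\langle f,v-u\rangle\ge0\qquad\forall v\in K_\psi.\tag{2}$$

When $f-\Delta\psi\in L^2(\Omega)$, Addou, Mermri and Zahi [1, Theorem 1] proved that the constraint $v\ge\psi$ can be traded for a convex nondifferentiable term. Their work extends that of Huang, Han and Zhou [5] on the case $\psi=0$, $f=1$.

The shortest earlier arguments known to us are of two kinds.

- **Through an auxiliary solution.** In [1], the existence theory for variational inequalities of the second kind supplies a solution of the unconstrained problem. This solution is shown to lie above $\psi$, and is then identified with $u$ by uniqueness.
- **Through an energy.** Truncation at the obstacle lowers a penalized energy, so the constrained and unconstrained minimizers agree. See Petrosyan, Shahgholian and Uraltseva [8, Lemma 1.4], as presented by Minne [7, Lemma 4.1], and Tran, Schaeffer, Feldman and Osher [10, Theorem 3.1]. Gigli and Mosconi [2] use an abstract form of this comparison to prove the Lewy–Stampacchia inequality. To reach the theorem of [1] by this route, one must also convert each of the two variational inequalities into a minimization problem and back.

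We apply the truncation to the left-hand side of the variational inequality itself. This gives inequality (5) below, from which both implications follow at once. The auxiliary solution, the energy and the conversions all disappear.

The ingredients are classical, and only this shortcut is claimed here. The truncation is that of the works just cited, and our argument for $u\ge\psi$ is the one in [1]. The last step, which lets the test function tend to the solution along a segment, is the device familiar from Minty's lemma.

Section 2 contains the proof. Sections 3 and 4, which that proof does not need, recover the error estimates of [1] without conjugate functions.

## 2. The unconstrained formulation and its regularization

We fix an extension of $g$ in $H^1(\Omega)$, still called $g$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, $\|\cdot\|$ for its norm, and

$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx.$$

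Our standing hypothesis is $F=f-\Delta\psi\in L^2(\Omega)$, that is,

$$\langle f,\eta\rangle+a(\psi,\eta)=(F,\eta)\qquad\forall\eta\in H_0^1(\Omega).\tag{3}$$

As in [1], $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$. Thus $y=y^++y^-$ and $y^-\le0$.

Besides Poincaré's inequality, we need only the standard truncation rule (see [3, Lemma 7.6] and [6, Chapter II]). If $y\in H^1(\Omega)$ and $y\ge0$ on $\partial\Omega$, then

$$y^-\in H_0^1(\Omega),\qquad\nabla y^-=\mathbf 1_{[y<0]}\nabla y.\tag{4}$$

**Theorem 1** (Addou, Mermri and Zahi). *Assume (3), and set $\varphi(v)=(F^+,(v+g-\psi)^+)$. A function $u$ solves $(P_\psi)$ if and only if $w=u-g$ solves*

$$(P)\quad\begin{cases}w\in H_0^1(\Omega),\\ a(w+g-\psi,v-w)+\varphi(v)-\varphi(w)+(F^-,v-w)\ge0\quad\forall v\in H_0^1(\Omega).\end{cases}$$

*Proof.* Both problems require $z=u-\psi$ to lie in $M=g-\psi+H_0^1(\Omega)$, so we assume this. For $y\in M$ put

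$$R(y)=a(z,y-z)+(F^+,y^+-z^+)+(F^-,y-z).$$

The function $R$ is convex and $R(z)=0$. If $y,z\ge0$, its last two terms add up to $(F,y-z)$. The substitutions $y=v+g-\psi$ in $(P)$ and $y=v-\psi$ in $(P_\psi)$, together with (3), therefore show that

- $(P)$ means that $R(y)\ge0$ for all $y\in M$;
- $(P_\psi)$ means that $z\ge0$ and $R(y)\ge0$ for all nonnegative $y\in M$.

Let $y\in M$. By (4) we have $y^+\in M$, and since $F^-y^-\ge0$,

$$R(y)-R(y^+)=a(z,y^-)+(F^-,y^-)\ \ge\ \int_{[y<0]}\nabla z\cdot\nabla y\,dx.\tag{5}$$

Suppose that $(P)$ holds. Taking $y=z$ in (5) gives $\|\nabla z^-\|^2\le-R(z^+)\le0$. As $z^-\in H_0^1(\Omega)$, we get $z\ge0$, and $(P_\psi)$ holds.

Suppose that $(P_\psi)$ holds. Then $R(y^+)\ge0$. Since $4\,p\cdot q\ge-|p-q|^2$ in $\mathbb R^n$, (5) gives $R(y)\ge-\frac14\|\nabla(y-z)\|^2$ for every $y\in M$. By convexity, for $0<t\le1$,

$$R(y)\ \ge\ \frac1t\,R\big(z+t(y-z)\big)\ \ge\ -\frac t4\,\|\nabla(y-z)\|^2.$$

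Letting $t\to0$ gives $(P)$. $\square$

**Remark 1.** The Lewy–Stampacchia inequality $0\le-\Delta u+f\le F^+$ has not been used, and it follows from the theorem. Let $0\le\eta\in H_0^1(\Omega)$. The lower bound comes from $v=u+\eta$ in (2). For the upper bound, take $v=w-\eta$ in $(P)$. Since $\varphi(w-\eta)\le\varphi(w)$, we get $a(z,\eta)+(F,\eta)\le(F^+,\eta)$.

**Remark 2.** The same proof works in a setting where there is no energy and a solution need not exist. Let $\Omega$ be any open set, and let $g,\psi\in H^1(\Omega)$. Put $d=g-\psi$, and read the boundary conditions as $u-g\in H_0^1(\Omega)$ and $d^-\in H_0^1(\Omega)$. In (2), (3) and $(P)$ use the form $a(u,v)=\int_\Omega A\nabla u\cdot\nabla v\,dx$. Here $A$ is a measurable matrix, not necessarily symmetric, with $A\xi\cdot\xi\ge\alpha|\xi|^2$, $|A\xi|\le\beta|\xi|$ and $\alpha>0$.

The integrand in (5) becomes $A\nabla z\cdot\nabla y$, and both implications follow as before from

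$$Ap\cdot q\ \ge\ \alpha|q|^2-\beta|p-q|\,|q|\ \ge\ -\frac{\beta^2}{4\alpha}|p-q|^2.$$

The two facts about $H_0^1(\Omega)$ used in the proof remain true. First, let $y\in M$ and take $\eta_k\in C_c^\infty(\Omega)$ tending to $y-d$ in $H^1(\Omega)$. The functions $(d+\eta_k)^--d^-$ have compact support, are bounded in $H^1(\Omega)$, and tend to $y^--d^-$ in $L^2(\Omega)$. Hence $y^-\in H_0^1(\Omega)$. Second, if $\nabla z^-=0$, the extension of $z^-$ by zero is a constant in $L^2(\mathbb R^n)$, so it vanishes.

For $\Omega=\mathbb R$, $A=1$, $g=\psi=0$ and $f=-\mathbf 1_{(0,1)}$ there is no solution, because a solution would be nonnegative, concave and nonconstant on $\mathbb R$.

We now return to the setting of Theorem 1. In [1], the function $t^+$ is replaced by a smoothing $\phi_\varepsilon(t)$, $\varepsilon>0$, of one of three forms:

$$\begin{aligned}
\text{c1}:&\quad\phi_\varepsilon(t)=\int_0^t\min\{s^+/\varepsilon,1\}\,ds,\\
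\text{c2}:&\quad\phi_\varepsilon(t)=\frac\varepsilon2+\int_0^t\min\{s^+/\varepsilon,1\}\,ds,\\
\text{c3}:&\quad\phi_\varepsilon(t)=\sqrt{(t^+)^2+\varepsilon^2}.
\end{aligned}$$

Each is convex and of class $C^1$, and satisfies

$$0\le\phi_\varepsilon'\le1,\qquad\phi_\varepsilon'(t)=0\ \text{ for }t\le0.\tag{6}$$

Problem $(P_\varepsilon)$ is Problem $(P)$ with $\varphi$ replaced by $\varphi_\varepsilon(v)=(F^+,\phi_\varepsilon(v+g-\psi))$.

The following standard result (see [4]) serves only to ensure that the solutions compared below exist. Let $a$ be a continuous coercive bilinear form on a Hilbert space $V$, and let $j:V\to\mathbb R$ be convex and continuous. Then exactly one $w\in V$ satisfies $a(w,v-w)+j(v)-j(w)\ge0$ for all $v\in V$. With the linear terms included in $j$, this covers $(P)$, $(P_\varepsilon)$ and their discrete versions.

Let $w_\varepsilon$ solve $(P_\varepsilon)$, and put $u_\varepsilon=w_\varepsilon+g$ and $z_\varepsilon=u_\varepsilon-\psi$. Take $v=w_\varepsilon\pm t\eta$ in $(P_\varepsilon)$, divide by $t>0$ and let $t\to0$. By (6) and dominated convergence,

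$$a(z_\varepsilon,\eta)+\big(F^+\phi_\varepsilon'(z_\varepsilon)+F^-,\eta\big)=0\qquad\forall\eta\in H_0^1(\Omega).\tag{7}$$

## 3. *A posteriori* estimates of the regularization error

**Theorem 2.** *Assume (3), let $u$ solve $(P_\psi)$, and let $\phi_\varepsilon$ be given by c1, c2 or c3. Then*

$$\|\nabla(u_\varepsilon-u)\|^2\le\int_\Omega F^+\,(u_\varepsilon-\psi)^+\big(1-\phi_\varepsilon'(u_\varepsilon-\psi)\big)\,dx\le\kappa\,\varepsilon\int_\Omega F^+dx,\tag{8}$$

*where $\kappa=\frac14$ for c1 and c2, and $\kappa=\frac12$ for c3. In particular, $u_\varepsilon\to u$ in $H^1(\Omega)$ as $\varepsilon\to0$.*

*Proof.* Put $\theta=\phi_\varepsilon'(z_\varepsilon)$ and $e=u_\varepsilon-u=z_\varepsilon-z$. By Theorem 1, $w=u-g$ solves $(P)$. The choice $v=w_\varepsilon$ gives

$$a(z,e)+(F^+,z_\varepsilon^+-z^+)+(F^-,e)\ge0.$$

Subtracting (7) with $\eta=e$, we find

$$\|\nabla e\|^2\le(F^+,z_\varepsilon^+-\theta z_\varepsilon)-(F^+,z^+-\theta z).\tag{9}$$

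By (6), $z^+-\theta z\ge0$ and $\theta z_\varepsilon=\theta z_\varepsilon^+$. This proves the first inequality of (8).

For the second, we bound $t(1-\phi_\varepsilon'(t))$ for $t\ge0$. For c1 and c2 it equals $t(1-t/\varepsilon)^+\le\varepsilon/4$. For c3, put $s=\sqrt{t^2+\varepsilon^2}\ge\max\{t,\varepsilon\}$. Then

$$t\Big(1-\frac ts\Big)=\frac t{s+t}\cdot\frac{\varepsilon^2}s\le\frac\varepsilon2.$$

Convergence in $H^1(\Omega)$ follows from Poincaré's inequality. $\square$

The *a posteriori* estimates of [1, Section 3] are obtained by duality, under the additional assumption $\psi\ge0$. For all three choices they can be written

$$\frac12\|\nabla(u_\varepsilon-u)\|^2\le\int_{[u_\varepsilon\ge\psi]}F^+u_\varepsilon(1-\theta)\,dx+\int_{[u_\varepsilon<\psi]}F^+\psi\,dx.$$

The right-hand side equals the middle term of (8) plus $\int_\Omega F^+\psi(1-\theta)\,dx$, and this last integral is nonnegative when $\psi\ge0$. So (8) implies these estimates, gains a factor $2$, and needs no sign condition on $\psi$.

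The outer inequality of (8) gives the *a priori* estimate of order $\sqrt\varepsilon$ in [1, Section 2], with a smaller constant. Terms of the type appearing in (9) also occur in the error identities that Repin and Valdman [9] derive by duality.

## 4. *A posteriori* estimates for the discrete problem

Let $V_{0h}\subset H_0^1(\Omega)$ be a finite element space. Let $w_h$ and $w_{h,\varepsilon}$ solve $(P)$ and $(P_\varepsilon)$ with $V_{0h}$ in place of $H_0^1(\Omega)$. Put $u_h=w_h+g$ and $u_{h,\varepsilon}=w_{h,\varepsilon}+g$.

**Theorem 3.** *Assume (3), and let $\phi_\varepsilon$ and $\kappa$ be as in Theorem 2. Then*

$$\|\nabla(u_{h,\varepsilon}-u_h)\|^2\le\int_\Omega F^+\,(u_{h,\varepsilon}-\psi)^+\big(1-\phi_\varepsilon'(u_{h,\varepsilon}-\psi)\big)\,dx\le\kappa\,\varepsilon\int_\Omega F^+dx.$$

*Proof.* Put $z=u_h-\psi$ and $z_\varepsilon=u_{h,\varepsilon}-\psi$. The derivation of (7) holds for $\eta\in V_{0h}$. The test functions $v=w_{h,\varepsilon}$ and $\eta=w_{h,\varepsilon}-w_h$ belong to $V_{0h}$, so (9) holds. The rest of the proof of Theorem 2 is pointwise and does not use the sign of $z$. $\square$

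For $\psi\ge0$, the comparison made in Section 3 now gives the estimates of [1, Section 4]. Some of those are printed with $u$ in place of $u_h$ on the left. We read this as a misprint, since for fixed $h$ the limit of $u_{h,\varepsilon}$ is $u_h$.
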